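# Random Features Mistake Feedback for Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data recorded under a feedback law cannot separate the drift of a control-affine system from its input gain. When the law is smooth enough, a Gaussian Process (GP) with the affine dot product kernel reflects this: its error bars away from the recorded policy never close. We ask how many random features are needed to preserve this uncertainty. For a Matérn kernel with native space $H^\tau$ and $n$ samples at a fixed noise level, the approximate posterior covariance is asymptotically correct for every feedback law in $H^s$, $s\ge\tau$, if and only if the number of features is $\Omega(n^{\tau/s})$. Below this threshold the error bars can vanish at every state and input. In particular, linearly many features are necessary when the feedback is only as smooth as the plant. Reweighted features bring the exponent arbitrarily close to $d/(2s)$ in state dimension $d$, and no approximation built from the states alone does better. Finally, we give a plant on which the GP controller is safe while its random features counterpart concludes that the input has no effect and switches it off.

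## 1 Introduction

Controllers based on Control Certificate Functions (CCFs) can guarantee safety or stability of an unknown system, provided that the learned model has valid error bars [21]. Castañeda et al. [7] obtain these from a GP with the Affine Dot Product (ADP) kernel. Kazemian and Dean [13] accelerate the method by replacing the state-dependent part of the kernel with Random Fourier Features (RF) [19]; see also [14, 24]. In their experiment the training inputs come from a feedback controller, and the approximation sometimes underestimates the variance.

Feedback data pose a classical identifiability problem [9]. If $u=\pi(x)$ throughout, only $f+g\pi$ is observed. A finite feature model, however, cannot represent $\pi$ exactly. It treats the remainder as an independent probing signal and may appear to identify $g$. We determine how many features are needed to prevent this.

Existing guarantees do not settle the question. The bounds of [13, 14] propagate an entrywise kernel error and give only sufficient conditions. About $\sqrt n\log n$ features suffice for worst-case optimal prediction under the training distribution [20], but a controller must also evaluate inputs it has never applied. Spectral approximation with ridge $\lambda$ holds with $O((n/\lambda)\log(n/\lambda))$ features [2]. The accompanying lower bound concerns relative error for a Gaussian kernel on a growing domain. Underestimation of the variance is known as variance starvation [22], and alternative approximations with guarantees are given in [17, 6, 12]. Our sufficient condition has no logarithm and is sublinear whenever $s>\tau$. Our matching lower bound exhibits a constant absolute error on a fixed domain.

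The mechanism has precedents. Paciorek [18] notes that a reduced basis can make a confounded spatial regression identifiable. Bolin and Wallin [4] show, for exact GP regression, that a covariate outside the native space can have its estimated slope driven to zero. Wu [23] measures excitation by the input variation that a fixed dictionary leaves unexplained. To our knowledge, the number of features at which an approximation creates false identifiability has not been determined before.

## 2 Background and Problem Setting

Consider $\dot x=f(x)+g(x)u$ with $u\in\mathbb R^m$, $m\geq 1$, on the region $\mathcal X=[0,1]^d$. We write $H^s$ for the Sobolev space on $\mathcal X$ and set $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide constants independent of the numbers of samples and features.

### 2.1 Control Certificate Functions

Given a certificate $C$ and a comparison function $\alpha$, we call an input $u$ *safe* at $x$ if $\dot C(x,u)+\alpha(C(x))\le0$. With $y=(1,u)$,
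$$\dot C(x,u)=y^\top b^*(x),\qquad b^*=(b^*_0,\dots,b^*_m)=(\nabla C^\top f,\ \nabla C^\top g).$$
A model with mean $\mu$ and standard deviation $\sigma$ defines the controller
$$u^*(x)=\arg\min_u |u|^2\quad\text{s.t.}\quad \mu(x,u)+\beta\sigma(x,u)+\alpha(C(x))\le0. \tag{SOCP}$$

### 2.2 Gaussian Process Regression on Feedback Data

Let $k$ be a stationary kernel whose spectral density is an even probability density $p(\omega)\asymp\langle\omega\rangle^{-2\tau}$, with $\tau>d/2$. The Matérn-$\nu$ kernel has $\tau=\nu+d/2$. The reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $k$ on $\mathcal X$ is $H^\tau$ with an equivalent norm, and multiplication is continuous on it. The ADP kernel is $y^\top y'\,k(x,x')$. As in [13], we assume $b^*\in\mathcal H^{m+1}$, and we write $\|b\|^2=\sum_l\|b_l\|_{\mathcal H}^2$.

The inputs follow a policy $\pi$. Put $y_\pi=(1,\pi)$, and let $r=y_\pi^\top b^*$ be the closed-loop response. The data are
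$$u_i=\pi(x_i),\qquad z_i=r(x_i)+e_i,\qquad e_i\overset{iid}\sim\mathcal N(0,\lambda_n),\qquad i=1,\dots,n.$$
The regression uses ridge $\lambda_n$. We assume $\inf_n\lambda_n>0$ and $N:=n/\lambda_n\to\infty$. For a fixed noise level, $N\asymp n$.

**Assumption 1** (Coverage). *The states form a fixed sequence. There is $c_0>0$ such that, for all large $n$, every cube in $\mathcal X$ of side $\ell\ge n^{-1/(2\tau)}$ contains at least $c_0n\ell^d$ of $x_1,\dots,x_n$.*

This holds almost surely for independent states with a density bounded below, by Chernoff's inequality and a union bound. We hold the states fixed while varying $\pi$. This is consistent with the dynamics, since all plants with $f=f_0-g\pi$ have the same closed-loop trajectories.

Denote the exact posterior mean by $\mu_n(x,u)$ and the variance by $\sigma_n(x,u)^2=y^\top\Sigma_n(x)y$. The following baseline is a varying-coefficient analogue of a known effect in spatial regression [4].

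**Proposition 1.** *Let $\pi\in\mathcal H^m$. Then $\Sigma_n$ converges uniformly on $\mathcal X$ to a limit $\Sigma_\infty$, and for all $n,x,u$,*
$$\sigma_n(x,u)\ge\sigma_\infty(x,u)\ge c_\pi|u-\pi(x)|,\qquad c_\pi=\Big(\|1\|_{\mathcal H}^2+\sum_{l=1}^m\|\pi_l\|_{\mathcal H}^2\Big)^{-1/2}.$$

### 2.3 Random Features Approximation

Let $q(\omega)\asymp\langle\omega\rangle^{-2t}$ be a probability density with $d/2<t\le\tau$, and let $D=D_n$ be even. For each $l=0,\dots,m$, draw $\omega_1,\dots,\omega_{D/2}\overset{iid}\sim q$ and set
$$\psi_l(x)=\sqrt{\tfrac2D}\,\Big[\sqrt{p(\omega_j)/q(\omega_j)}\;\big(\sin\omega_j^\top x,\ \cos\omega_j^\top x\big)\Big]_{j\le D/2}. \tag{1}$$
The blocks may use independent or shared frequencies. The compound feature vector is $(\psi_0(x),u_1\psi_1(x),\dots,u_m\psi_m(x))$, and $\hat\mu_n,\hat\sigma_n,\hat\Sigma_n$ denote the resulting posterior quantities. The method of [13] is the case $q=p$, so that $t=\tau$.

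**Definition 1.** *The approximation is* faithful *for $\pi$ if $\sup_x\|\hat\Sigma_n(x)-\Sigma_n(x)\|\to0$ in probability. It* collapses *if $\sup_x\|\hat\Sigma_n(x)\|\to0$ in probability.*

By Proposition 1, collapse along any subsequence rules out faithfulness.

The posterior variance is a minimum of affine functions of the kernel, so $\mathbb E\hat\Sigma_n\preceq\Sigma_n$. Hence, if exploratory inputs drive $\Sigma_n(x)$ to zero, then $\hat\Sigma_n(x)-\Sigma_n(x)\to0$ in probability for *any* number of features. The thresholds below therefore come from the lack of excitation.

## 3 Results on Random Features under Feedback

All proofs are in the appendix.

### 3.1 The Threshold

**Theorem 1.** *Let $s\ge\tau$. The features (1) are faithful for every $\pi\in(H^s)^m$ if and only if*
$$\liminf_{n\to\infty}D_n/N^{t/s}>0. \tag{2}$$
*More precisely:*

*(a) If (2) holds and $\pi\in(H^s)^m$, the approximation is faithful. If also $r\in H^s$, then $\hat\mu_n(x,u)-\mu_n(x,u)\to0$ in probability for every $(x,u)$.*

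*(b) If (2) fails, every open ball in $(H^s)^m$ contains a policy for which the approximation collapses along a subsequence.*

*(c) Every open ball in $(H^s)^m$ supports a random policy, drawn once and independently of the features, for which the approximation collapses along the full sequence whenever $D_n=o\big((N/\log^4N)^{t/s}\big)$. Its law does not depend on $q$ or $(D_n)$, and the probability includes its draw.*

The case $s=\tau$ arises naturally. Suppose $m=1$, $\alpha\circ C$ is smooth and $b_1^*$ does not vanish. The policy that meets the certificate condition with equality is $-(b_0^*+\alpha\circ C)/b_1^*$, which lies in $\mathcal H$ and is in general no smoother. For this class, standard random features require $D=\Omega(n)$ at a fixed noise level. Their $O(nD^2)$ training cost then gives no asymptotic saving over the exact GP.

### 3.2 Other State Features

**Theorem 2.** *Let $\psi_0,\dots,\psi_m:\mathcal X\to\mathbb R^{D_n}$ be arbitrary, possibly random, feature maps. They may depend on $n$ and the states, but not on the policy, inputs or labels. Suppose $\sup_{x,x'}|\psi_l(x)^\top\psi_l(x')-k(x,x')|\to0$ in probability for each $l$. Then parts (b) and (c) of Theorem 1 hold with $t$ replaced by $d/2$.*

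Thus quadrature features, Mercer truncations and Nyström approximations of the state kernel all need $D=\Omega(N^{d/(2s)})$. Letting $t\downarrow d/2$ in Theorem 1 shows that this exponent cannot be increased. For example, take the Matérn-5/2 kernel with $d=2$ and policies in $\mathcal H$. The standard features need order $n$, heavier-tailed features need $n^{2/7+\varepsilon}$, and $o(n^{2/7})$ is impossible.

The lower bound can be avoided by using the policy. If $u$ is replaced by $u-\pi(x)$ in the features, the gain block vanishes on the data and keeps its prior variance for every $D$. This changes the prior, and is related to the reparametrization used for treatment effects in [10].

### 3.3 Example: A Controller That Switches Itself Off

Let $m=1$ and $s\ge\max(\tau,1)$. Draw $\pi$ from Theorem 1(c), using a ball around the constant $3$ small enough that $2\le\pi\le4$. Let the first state coordinate obey
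$$\dot x^{(1)}=\pi(x)-u-x^{(1)}-1,\qquad C(x)=\alpha(C(x))=x^{(1)}.$$
An input is safe exactly when $u\ge\pi(x)-1$. The recorded policy $\pi$ is the ideal min-norm controller with a safety margin of one. Its closed-loop response $r=-x^{(1)}-1$ does not depend on $\pi$. Fix a constant $\beta$ larger than the supremum of $\|b^*\|$ over the ball.

**Corollary 1.** *At every fixed $x\in\mathcal X$, each of the following holds with probability tending to one.*

*(i) With the exact GP, (SOCP) is feasible and returns a safe input.*

*(ii) With the features (1), the same is true if (2) holds.*

*(iii) If $N^\kappa\le D_n=o\big((N/\log^4N)^{t/s}\big)$ for some $\kappa>0$, then (SOCP) with the features (1) is feasible and returns $u=0$. This input has $\dot C+\alpha(C)\ge1$.*

In case (iii), the model explains the data by a plant that is safe on its own and ignores its input. The proof shows that adding an approximation margin, as in [13], cannot prevent this if the margin at $u=0$ tends to zero.

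Our thresholds are asymptotic, and they assume that the states are chosen independently of the features. They do not cover the RBF kernel used in the experiment of [13].

## A Proof of the Exact GP Limit

We first record standard identities for an ADP model with arbitrary component kernels $k_0,\dots,k_m$. Let $\|b\|_\circ$ be its RKHS norm. For feature kernels, this is the least $\|w\|$ such that $b_l=w_l^\top\psi_l$ for all $l$. With $y_i=y_\pi(x_i)$,
$$y^\top\Sigma(x)y=\sup\Big\{(y^\top b(x))^2:\ \|b\|_\circ^2+\lambda_n^{-1}\sum_i(y_i^\top b(x_i))^2\le1\Big\}. \tag{3}$$
In particular,
$$|\sigma(x,u)-\sigma(x',u)|^2\le|y|^2\max_l\big(k_l(x,x)-2k_l(x,x')+k_l(x',x')\big). \tag{4}$$

Fix a query $(x,u)$, and let $\bar\mu$ be the posterior mean computed from the noiseless labels $r(x_i)$. Completing the square gives, for $\theta\in\mathbb R$,
$$F(\theta):=\min_b\Big\{\|b\|_\circ^2+\lambda_n^{-1}\sum_i\big(y_i^\top b(x_i)-r(x_i)\big)^2-2\theta y^\top b(x)\Big\}=F(0)-2\theta\bar\mu-\theta^2\sigma^2. \tag{5}$$
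We write $F_n$ for the exact model and $\hat F_n$ for the RF model.

Let $K$ be the compound Gram matrix, $\mathbf k$ the vector of kernel values at the query, and $a=(K+\lambda_nI)^{-1}\mathbf k$. Then $\mu=a^\top z$. The squared worst-case error of the weights $a$ on noiseless data from the unit ball of the RKHS is $\sigma^2-\lambda_n\|a\|^2$. Hence
$$\Big|y^\top b(x)-\sum_ia_iy_i^\top b(x_i)\Big|\le\|b\|_\circ\,\sigma,\qquad\lambda_n\|a\|^2\le\sigma^2. \tag{6}$$
Writing $\sigma^2[\lambda]$ for the variance at ridge $\lambda$, the resolvent identity also gives
$$\operatorname{Var}_e(\mu-\bar\mu)=\lambda_n\|a\|^2\le2\big(\sigma^2[\lambda_n]-\sigma^2[\lambda_n/2]\big). \tag{7}$$

To define the limits, let $\mathcal Z=\{b\in\mathcal H^{m+1}:y_\pi^\top b\equiv0\}$, and let $b^\perp$ be the projection of $b^*$ onto $\mathcal Z^\perp$. Put $\mu_\infty=y^\top b^\perp(x)$, and let $\sigma_\infty$ be the norm of the functional $b\mapsto y^\top b(x)$ on $\mathcal Z$. Then
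$$F_\infty(\theta):=\min_{y_\pi^\top b\equiv r}\big\{\|b\|^2-2\theta y^\top b(x)\big\}=F_\infty(0)-2\theta\mu_\infty-\theta^2\sigma_\infty^2. \tag{8}$$

**Lemma 1.** *Suppose the component kernels used at sample size $n$ are continuous and converge uniformly to $k$. Then the values (5) satisfy $\liminf_nF(\theta)\ge F_\infty(\theta)$.*

*Proof.* The values are bounded below, and we may pass to a subsequence on which they converge to a finite lower limit. Since $|y^\top b(x)|\lesssim\|b\|_\circ$, the minimizers $b^n$ have bounded norms, and their squared residuals sum to $O(\lambda_n)=o(n)$.

Uniform convergence of the kernels makes the $b^n$ equicontinuous. Along a further subsequence, $b^n\to b$ uniformly and the norm of each $b_l^n$ tends to some $B_l$. A function $h$ has norm at most $B$ in the RKHS of a kernel $k'$ if and only if $B^2k'(x,x')-h(x)h(x')$ is positive semidefinite [1]. This condition passes to the limit, so $\|b_l\|_{\mathcal H}\le B_l$.

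If $y_\pi^\top b-r$ were nonzero somewhere, the residuals would be bounded away from zero on a fixed cube. By Assumption 1 their squares would sum to $\Omega(n)$, a contradiction. So $b$ is feasible in (8), and dropping the nonnegative penalty proves the claim. ∎

*Proof of Proposition 1.* Restricting (5) to the feasible set of (8) shows that $F_n\le F_\infty$. Lemma 1 then gives $F_n\to F_\infty$. Taking $\theta=0,\pm1$ yields $\sigma_n\to\sigma_\infty$ and $\bar\mu_n\to\mu_\infty$. Finitely many values of $u$ determine $\Sigma_n(x)$, and (4) makes the convergence uniform in $x$.

Restricting (3) to $\mathcal Z$ shows that $\sigma_n\ge\sigma_\infty$. For a unit vector $v\in\mathbb R^m$, the function $b=(-v^\top\pi,v)$ lies in $\mathcal Z$, has norm at most $1/c_\pi$, and satisfies $y^\top b(x)=v^\top(u-\pi(x))$. Maximizing over $v$ gives the lower bound. ∎

The limit $\sigma_\infty$ is the same for the ridge $\lambda_n/2$. Therefore (7) also shows that $\mu_n\to\mu_\infty$ in probability.

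## B Proof of the Upper Bound

We need to approximate smooth functions faster than the Monte Carlo rate, with asymptotically no increase in norm. Related approximation bounds appear in [3, 16]. We repeatedly fit the residual with a fresh batch of frequencies, an idea from sequential Monte Carlo [11] and the golfing scheme [8]. Here each round gains a factor $1/D$ in squared error and costs $t$ derivatives.

**Lemma 2.** *Let $s\ge\tau$, $h\in H^s$ and $\eta>0$, and let $\psi$ be one block of (1). There are random vectors $w$ such that, as $D\to\infty$,*
$$\limsup\mathbb E\|w\|^2\le\|h\|_{\mathcal H}^2+\eta,\qquad\sup_{x\in\mathcal X}\mathbb E|h(x)-w^\top\psi(x)|^2=o(D^{-s/t}).$$

*Proof.* For $h(x)=\int\tilde h(\omega)e^{i\omega^\top x}d\omega$ on $\mathbb R^d$, put $|h|_\rho^2=\int|\tilde h|^2\langle\omega\rangle^{2\rho}$ and $|h|_k^2=\int|\tilde h|^2/p\asymp|h|_\tau^2$. The norm of $\mathcal H$ is the minimum of $|\cdot|_k$ over extensions to $\mathbb R^d$ [1].

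**1. Choosing an extension.** Take any extension of $h$ in $H^s(\mathbb R^d)$. The minimal extension differs from it by a function in $H^\tau(\mathbb R^d)$ that vanishes on $\mathcal X$. Dilate this difference slightly about the center of $\mathcal X$, so that it vanishes on a neighborhood of $\mathcal X$, and then mollify it. The result still vanishes on $\mathcal X$, lies in $H^s(\mathbb R^d)$, and is arbitrarily close to the difference in $H^\tau(\mathbb R^d)$. We may therefore assume $|h|_s<\infty$ and $|h|_k^2\le\|h\|_{\mathcal H}^2+\eta/2$.

**2. One round.** Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\mathcal X$. For a batch $B$ of frequency indices and a real function $v$, define
$$M_Bv(x)=\frac1{|B|}\sum_{j\in B}\frac{\operatorname{Re}\big(\tilde v(\omega_j)e^{i\omega_j^\top x}\big)}{q(\omega_j)},\qquad T_Bv=\chi\,(v-M_Bv).$$
Then $M_Bv=w^\top\psi$ for a vector $w$ supported on $B$, and for each $\rho\geq 0$,
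$$\mathbb E\|w\|^2=\frac{D}{2|B|}|v|_k^2,\qquad\mathbb E|v(x)-M_Bv(x)|^2\lesssim\frac{|v|_t^2}{|B|},\qquad\mathbb E|T_Bv|_\rho^2\lesssim\frac{|v|_{\rho+t}^2}{|B|}. \tag{9}$$

The first identity holds because the $j$th pair of coefficients has squared length $(D/2)|\tilde v|^2/(|B|^2pq)$, evaluated at $\omega_j$. For the second bound, $M_Bv(x)$ is an average of independent terms with mean $v(x)$ and second moment at most $\int|\tilde v|^2/q$.

For the third, apply the same variance calculation in the Hilbert space $H^\rho(\mathbb R^d)$. The terms of $\chi M_Bv$ have mean $\chi v$. Since $|\chi e^{i\omega^\top\cdot}|_\rho\lesssim\langle\omega\rangle^\rho$, their second moment is $\lesssim\int|\tilde v|^2\langle\omega\rangle^{2\rho}/q\asymp|v|_{\rho+t}^2$.

**3. Iterating.** Fix an integer $J>s/t$ and a small $\delta>0$. Split the frequencies into disjoint batches $B_1,\dots,B_J$, all of size $\asymp D$, with $|B_1|\ge(1-\delta)D/2$. Put $W=D^{1/(2t)}$ and write $h=h_0+h_{\rm hi}$, where $\tilde h_0=\tilde h\,\mathbf 1\{\langle\omega\rangle\le W\}$. Define
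$$h_j=T_{B_j}h_{j-1},\qquad w^\top\psi=M_{B_1}h+\sum_{j=2}^JM_{B_j}h_{j-1}.$$
The function $h_{j-1}$ is independent of the frequencies in $B_j$, so (9) gives
$$\mathbb E|h_j|_\rho^2\lesssim D^{-j}|h_0|^2_{\rho+jt}. \tag{10}$$

**4. Bounding the error.** On $\mathcal X$ the sum telescopes:
$$h-w^\top\psi=(h_{\rm hi}-M_{B_1}h_{\rm hi})+(h_{J-1}-M_{B_J}h_{J-1}).$$
Uniformly in $x$, the first term has mean square $\lesssim D^{-1}|h_{\rm hi}|_t^2\le D^{-s/t}|h_{\rm hi}|_s^2=o(D^{-s/t})$. By (9) and (10), the second has mean square
$$\lesssim D^{-J}|h_0|_{Jt}^2=D^{-s/t}\int_{\langle\omega\rangle\le W}|\tilde h|^2\langle\omega\rangle^{2s}\big(\langle\omega\rangle/W\big)^{2(Jt-s)}d\omega.$$
The integral tends to zero by dominated convergence.

**5. Bounding the coefficients.** The batches are disjoint, so their contributions to $\mathbb E\|w\|^2$ add. The first contributes at most $|h|_k^2/(1-\delta)$. For $j\ge1$, batch $j+1$ contributes
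$$\lesssim\mathbb E|h_j|_\tau^2\lesssim\int_{\langle\omega\rangle\le W}|\tilde h|^2\langle\omega\rangle^{2\tau}\big(\langle\omega\rangle/W\big)^{2jt}d\omega\to0.$$
Taking $\delta$ small completes the proof. ∎

*Proof of Theorem 1(a).* The covariance does not depend on the labels, so for that claim we may take $r=0$. We therefore assume $r\in H^s$ throughout.

**1. Upper limit.** Let $b$ attain (8). Replace $b_1,\dots,b_m$ by smooth functions close to them in $\mathcal H$, and replace $b_0$ by $r-\sum_{l\ge1}\pi_lb_l$. The new $b$ is feasible and has all its components in $H^s$. By continuity of multiplication on $\mathcal H$, its objective is arbitrarily close to $F_\infty(\theta)$.

Apply Lemma 2 to each component and insert the result in (5). The policy is bounded, so the expected penalty is $N\cdot o(D^{-s/t})$, which is $o(1)$ by (2). Hence $\limsup\mathbb E\hat F_n(\theta)\le F_\infty(\theta)$.

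**2. Lower limit.** The ratio $p/q$ is bounded and $D\to\infty$. By the uniform law of large numbers for bounded functions continuous in a compact parameter, the RF kernels converge uniformly to $k$ in probability. Applying Lemma 1 along almost surely convergent subsequences gives $(F_\infty-\hat F_n)_+\to0$ in probability. The features are bounded, so $\hat F_n(\theta)$ is bounded below by a constant, and this convergence also holds in mean.

**3. Conclusion.** The two steps give $\mathbb E|\hat F_n(\theta)-F_\infty(\theta)|\to0$. Taking $\theta=0,\pm1$, we find that $\hat\sigma_n$ and the noiseless RF mean converge in probability to $\sigma_\infty$ and $\mu_\infty$. Inequality (4) and a finite net make the convergence of $\hat\Sigma_n$ uniform in $x$. Proposition 1 now gives faithfulness.

The same argument applies with ridge $\lambda_n/2$. By (7), the noise in the mean is then negligible, so $\hat\mu_n\to\mu_\infty$ in probability. ∎

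## C Proof of the Lower Bounds

Fix a smooth function $\zeta$ supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For a dyadic cube $Q\subset\mathcal X$ of side $2^{-j}$, which we call level $j$, let $\zeta_Q$ be $\zeta$ rescaled to $Q$. Let the vectors $\xi_Q$ be independent and uniform on $[-1,1]^m$. Given $\pi^0\in(H^s)^m$ and summable $\varepsilon_j\ge0$, define
$$\pi=\pi^0+\sum_{j\ge1}\varepsilon_j2^{-js}\sum_{Q\text{ of level }j}\xi_Q\zeta_Q. \tag{11}$$
The terms of an inner sum have disjoint supports, so that sum has $H^\rho$ norm $\lesssim2^{j\rho}$ for each integer $\rho\geq0$. By interpolation the same holds for $\rho=s$. Thus every realization satisfies $\|\pi-\pi^0\|_{H^s}\lesssim\sum_j\varepsilon_j$.

The next lemma shows that one level of (11) acts as a probing signal once it has many more coefficients than the model can fit. The proof uses the small-ball method [15].

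**Lemma 3.** *Let the features be independent of the $\xi_Q$, and suppose the following hold along a sequence of sample sizes.*

*(F1) For every $\eta>0$,*
$$\lim_{R\downarrow0}\limsup_n\mathbb P\Big(\max_l\sup_{|x-x'|\le R}\|\psi_l(x)-\psi_l(x')\|>\eta\Big)=0.$$

*(F2) There is a linear space $V_n$ of functions, determined by the features, such that every $w^\top\psi_l$ with $\|w\|\le1$ is within $N^{-1/2}$ of an element of $V_n$, uniformly on $\mathcal X$.*

*(F3) There are levels $j=j_n\to\infty$ such that $2^{-jd}\dim V_n\to0$ in probability and $N\gamma^2\to\infty$, where $\gamma=\varepsilon_j2^{-js}$.*

*Then the approximation collapses along this sequence for the policy (11).*

*Proof.* We may assume $\dim V_n\geq1$.

**1. Selecting states.** Let $M=2^{jd}$. Condition (F3) implies $2^{-j}N^{1/(2s)}\to\infty$, and $N^{-1/(2s)}\gtrsim n^{-1/(2\tau)}$. So Assumption 1 applies to the concentric half-size cube of each level-$j$ cube $Q$. In each of these, select $L=\lceil c_02^{-d}n/M\rceil$ training states $x_{Q,1},\dots,x_{Q,L}$. In total, $ML\gtrsim n$ states are selected.

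Fix $\eta,R>0$, and let $G$ be the event that the modulus of continuity in (F1) is at most $\eta$. Choose $\delta=\delta(R)>0$ so that, for large $j$, every ball of radius $R$ centered in $\mathcal X$ contains at least $4\delta M$ level-$j$ cubes.

**2. Few cancellations are possible.** Condition on the features and on all other levels of (11). Then $\pi(x_{Q,i})$ is a fixed vector plus $\gamma\xi_Q$. For $v\in V_n^{m+1}$ and $l\ge1$, call a selected state $x$ *$(v,l)$-bad* if
$$|v_l(x)|\ge\eta\quad\text{and}\quad|y_\pi(x)^\top v(x)|\le\delta\eta\gamma.$$
Given the other coordinates of $\xi_Q$, this confines its $l$th coordinate to an interval of length at most $2\delta$. So each selected state is bad with probability at most $\delta$.

Fix $i$ and $l$. The $M$ indicators for the states $x_{Q,i}$ depend on independent vectors $\xi_Q$. For each realization, they are determined by $4M$ affine inequalities in $v$, which ranges over a space of dimension $P=(m+1)\dim V_n$. When $P\le M$, Sauer's lemma shows that they take at most $S=(4eM/P)^P$ patterns as $v$ varies.

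For independent variables and a family of indicators with at most $S$ patterns, symmetrization and the finite class bound [5] show that the expected supremum of the absolute deviation of their average from its mean is at most $2\sqrt{2\log(2S)/M}$. This tends to zero when $P/M\to0$.

Now average over $i$, apply Markov's inequality, and take a union bound over $l$. With probability tending to one, at most $2\delta ML$ selected states are $(v,l)$-bad, simultaneously for all $v$ and $l$. We work on the intersection of this event with $G$.

**3. Bounding the gain.** Let $b$ be feasible in (3), and let $v$ approximate it componentwise as in (F2). Suppose $|b_l(x^*)|\ge3\eta$ for some $x^*$ and some $l\ge1$. Then, for large $n$, we have $|v_l|\ge\eta$ within distance $R$ of $x^*$.

This ball contains at least $4\delta ML$ selected states, of which at least $2\delta ML$ are not bad. At each of those,
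$$|y_\pi^\top b|\ge\delta\eta\gamma-O(N^{-1/2})\ge\delta\eta\gamma/2.$$
The penalty in (3) is therefore $\gtrsim N\gamma^2\to\infty$, which contradicts feasibility. Hence $\|b_l\|_\infty<3\eta$ for every $l\ge1$.

**4. Bounding the drift.** Let $U$ be a deterministic bound on the coordinates of $\pi$. If $|b_0(x^*)|\ge(2+3mU)\eta$, then $|y_\pi^\top b|\ge\eta$ within distance $R$ of $x^*$. The penalty is then $\gtrsim N\eta^2\to\infty$, again a contradiction.

By (3), we conclude that $\sup_x\|\hat\Sigma_n(x)\|\le(m+1)(3+3mU)^2\eta^2$. By (F1), a small $R$ makes $\liminf\mathbb P(G)$ as close to one as we wish. Since $\eta$ was arbitrary, the approximation collapses. ∎

*Proof of Theorem 1(b), Theorem 1(c) and Theorem 2.* Put $W=\max(D^{1/(2t)},N^{1/(4s)})$, with $t=d/2$ in the case of Theorem 2. Let $\pi^0$ be the center of the given ball.

**1. Fourier features.** For (1),
$$\sup_{|x-x'|\le R}\|\psi_l(x)-\psi_l(x')\|^2\lesssim D^{-1}\sum_j\min(4,R^2|\omega_j|^2).$$
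The expectation of the right side does not depend on $D$ and tends to zero with $R$. This proves (F1).

Let $V_n$ be spanned by the features with $|\omega_j|>W$ and the polynomials of degree less than $T=\lceil e^2\sqrt d\,W\rceil$. For $|\omega|\le W$, the Taylor remainder of $e^{i\omega^\top x}$ on $\mathcal X$ is at most $(\sqrt dW)^T/T!\le e^{-T}$. By Cauchy–Schwarz, the error in (F2) is $\lesssim e^{-T}=o(N^{-1/2})$. Finally,
$$\mathbb E\dim V_n\lesssim W^d+DW^{d-2t}\lesssim W^d.$$

**2. General features.** In Theorem 2, (F1) follows from uniform convergence of the kernels and continuity of $k$. Take $V_n$ to be the span of all the features. Then (F2) holds and $\dim V_n\le(m+1)W^d$.

In both cases, it remains to choose levels with $2^{j_n}/W\to\infty$ and $N\gamma^2\to\infty$.

**3. Part (b).** If (2) fails, then $A_n=N/W^{2s}\to\infty$ along a subsequence. Choose $2^{j_n}\asymp WA_n^{1/(4s)}$. Thin the subsequence so that the $j_n$ are strictly increasing and $\sum_nA_n^{-1/8}$ is small enough to keep (11) in the given ball. Set $\varepsilon_{j_n}=A_n^{-1/8}$ and all other $\varepsilon_j$ to zero.

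Then $N\gamma^2\asymp A_n^{1/4}\to\infty$, and Lemma 3 gives $\mathbb E\min(1,\sup_x\|\hat\Sigma_n(x)\|)\to0$. Along a further subsequence, the conditional expectation given $\pi$ tends to zero almost surely. Any such realization is the required policy. With part (a) and Proposition 1, this also proves the equivalence in Theorem 1.

**4. Part (c).** Set $\varepsilon_j=\varepsilon j^{-2}$, with $\varepsilon>0$ small enough to keep (11) in the given ball. The hypothesis on $D_n$ gives $A_n=N/(W^{2s}\log^4N)\to\infty$. Choose $2^{j_n}\asymp WA_n^{1/(4s)}$. Then $j_n\lesssim\log N$, so $N\gamma^2\gtrsim A_n^{1/2}\to\infty$, and Lemma 3 applies along the full sequence. ∎

## D Proof of the Controller Guarantees

*Proof of Corollary 1.*

**1. Parts (i) and (ii).** Fix a realization of $\pi$. By Appendices A and B, the constraint function in (SOCP) converges in probability to
$$\Gamma(u)=\mu_\infty(x,u)+\beta\sigma_\infty(x,u)+\alpha(C(x)).$$
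The convergence is uniform on $|u|\le4$, because the means are affine and the variances are quadratic in $u$.

The function $b^*-b^\perp$ lies in $\mathcal Z$ and has norm at most $\|b^*\|$, so $|\dot C-\mu_\infty|\le\|b^*\|\sigma_\infty$. At $u=\pi(x)$ we have $\sigma_\infty=0$, and hence $\Gamma(\pi(x))=-1$. For $-4\le u\le\pi(x)-1$, Proposition 1 gives $\Gamma(u)\ge(\beta-\|b^*\|)c_\pi>0$.

With probability tending to one, $\pi(x)$ is therefore feasible, so $|u^*|\le4$, and it follows that $u^*>\pi(x)-1$. Integrating over $\pi$ proves both claims.

**2. Part (iii).** The response $r$ is smooth. Apply Lemma 2 to it with an order $s'\ge\max(\tau,t/\kappa)$. This gives $w$ with $\mathbb E\|w\|^2=O(1)$ and an error $\Delta=r-w^\top\psi_0$ satisfying $\sup_x\mathbb E\Delta(x)^2=o(1/N)$.

Apply (6) to $b=(w^\top\psi_0,0)$ at the query $(x,0)$:
$$|\hat\mu_n(x,0)-r(x)|\le|\Delta(x)|+\hat\sigma_n(x,0)\Big(\|w\|+\Big(\lambda_n^{-1}\sum_i\Delta(x_i)^2\Big)^{1/2}\Big)+|a^\top e|.$$
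The factor multiplying $\hat\sigma_n$ is bounded in probability, and $a^\top e$ has conditional variance at most $\hat\sigma_n^2$. By Theorem 1(c), $\hat\sigma_n(x,0)\to0$ in probability.

The constraint function at $u=0$ therefore converges in probability to $r(x)+\alpha(C(x))=-1$. With probability tending to one, $u=0$ is feasible and is thus the minimizer. The true value there is $\dot C(x,0)+\alpha(C(x))=\pi(x)-1\ge1$. ∎
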